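# Kinetic Subspace Langevin Monte Carlo: Sampling at a Cost Sublinear in the Average Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maunu and Yao bound the number of directional derivatives that Subspace Langevin Monte Carlo needs to sample a strongly log-concave distribution. Their bound is quadratic in the directional condition numbers and in the inverse accuracy. Later results for the Gibbs sampler are linear in the condition numbers. We give a kinetic subspace sampler whose cost is sublinear in them. Suppose that, after preconditioning, the Hessian lies between the identity and a known matrix with eigenvalues $\lambda_1,\dots,\lambda_d$ of mean $\bar\lambda$. From a cold start, the sampler reaches error $\epsilon$ in Wasserstein distance and total variation with

$$\tilde O\Big(\min\Big\{d\,\bar\lambda^{2/3},\ \sum_{i=1}^d\lambda_i^{1/\sqrt2}\Big\}\Big)$$

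expected directional derivatives. The dependence on $1/\epsilon$ is polylogarithmic. The preconditioner may change between epochs without any condition of slow variation.

## 1 Introduction

When the gradient of a potential on $\mathbb R^d$ costs $d$ directional derivatives, a sampler should spend its queries on the directions that need them. Maunu and Yao [1] proposed Subspace Langevin Monte Carlo (SLMC) for this purpose. Each SLMC step moves along one eigenblock of a preconditioner, and the resulting error bound depends on the smoothness of the potential along each block.

Two kinds of samplers now improve on that bound. The Gibbs sampler adapts to uneven smoothness, but its cost is linear in the sum of the directional condition numbers [5, 6]. Kinetic samplers have sublinear cost, but they pay for the largest condition number in every direction [7, 8, 9]. In optimization, accelerated coordinate descent combines both advantages. We obtain such a combination for sampling.

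We consider targets $\pi\propto e^{-V}$ with

$$m\mathbf A^{-1}\preceq\nabla^2V(x)\preceq\mathbf L\qquad\text{for all }x\in\mathbb R^d. \tag{1}$$

Let $\lambda_1\ge\dots\ge\lambda_d\ge1$ be the eigenvalues of $m^{-1}\mathbf A^{1/2}\mathbf L\mathbf A^{1/2}$. We call $\kappa=\lambda_1$ the condition number and $\bar\lambda=d^{-1}\sum_i\lambda_i$ the average condition number. The assumptions of [1] always supply such a matrix $\mathbf L$. Our contributions are the following.

1. We introduce Kinetic Subspace Langevin Monte Carlo (KSLMC) and prove the bound in the abstract (Theorem 2). To our knowledge, no earlier guarantee under (1) is linear in $d$ and sublinear in $\bar\lambda$.
2. We simulate a kinetic Langevin chain with a very small step using far fewer queries than it has gradient entries. Stiff subspaces are queried often and soft subspaces rarely.
3. We make the cost of an epoch essentially independent of the distance to equilibrium. This uses auxiliary variables that damp fast oscillations, together with extra noise that decreases from epoch to epoch.

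### 1.1 Structure of Paper

Section 2 collects background and earlier results. Section 3 defines the algorithm. Section 4 states the guarantees and compares them with known bounds. Section 5 describes their limitations. All deferred proofs are in Appendix A.

### 1.2 Notation

Matrices are bold, and $\|x\|_{\mathbf B}^2=x^T\mathbf Bx$. For a random vector $Z$, we write $\|Z\|_{L^2}^2=\mathbb E\|Z\|^2$, and $\mathrm{ent}(Z)$ is its differential entropy. Inside $W_2$ and $\mathsf{KL}$, a random vector stands for its law. The distance $W_{2,\mathbf B}$ is the Wasserstein distance for $\|\cdot\|_{\mathbf B}$. The symbol $\lesssim$ hides universal constants, and $\tilde O$ also hides logarithmic factors. A *query* returns $\langle\nabla V(x),u\rangle$ for a chosen point $x$ and direction $u$.

## 2 Background

### 2.1 Wasserstein Geometry and Entropy

Besides Brenier's theorem, Pinsker's inequality and the chain rule for $\mathsf{KL}$, we use the following standard facts [19, 20, 21]. Here $\xi$ is an independent standard Gaussian vector.

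**(F1) Talagrand's inequality.** If $\nu$ is $a$-strongly log-concave, then $W_2^2(\mu,\nu)\le(2/a)\mathsf{KL}(\mu|\nu)$.

**(F2) The entropy inequality.** We have $\mathbb E_\mu f\le\mathsf{KL}(\mu|\nu)+\log\mathbb E_\nu e^f$. If $\nu\propto e^{-f}$ on $\mathbb R^n$, with $f$ convex and $\min f=0$, then dilation about the minimizer gives $\mathbb E_\nu e^{f/2}\le2^n$. Hence

$$\mathbb E_\mu f\le2\,\mathsf{KL}(\mu|\nu)+\tfrac32n. \tag{2}$$

**(F3) The Gaussian log-Sobolev inequality.** For $\nu=N(b,\mathbf I)$, we have $\mathsf{KL}(\mu|\nu)\le\frac12\mathbb E_\mu\|\nabla\log(\mu/\nu)\|^2$. For $\nu=N(0,\mathbf I)$ and $a\in[0,1]$, it implies $\mathsf{KL}(aZ+\sqrt{1-a^2}\,\xi\,|\,\nu)\le a^2\mathsf{KL}(Z|\nu)$.

**(F4) Föllmer's formula.** If $Y$ has finite relative entropy with respect to $N(0,\mathbf I)$ and $Z_t=tY+\sqrt{t(1-t)}\,\xi$, then

$$\mathsf{KL}(Y|N(0,\mathbf I))=\frac12\int_0^1\Big\|\mathbb E\Big[\frac{Y-Z_t}{1-t}\,\Big|\,Z_t\Big]\Big\|_{L^2}^2dt.$$

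**(F5) The Benamou–Brenier inequality.** If a weakly continuous curve of probability measures solves $\partial_t\rho_t+\mathrm{div}(\rho_tu_t)=0$, then $W_2^2(\rho_0,\rho_1)\le\int_0^1\mathbb E_{\rho_t}\|u_t\|^2dt$.

### 2.2 Subspace Langevin Monte Carlo

Split the preconditioner into $p=d/r$ eigenblocks of rank $r$, so that $\mathbf A=\sum_i\mathbf W_i\mathbf D_i\mathbf W_i^T$. Let $M_i$ be the smoothness of $V$ along block $i$ relative to $\|\cdot\|_{\mathbf A^{-1}}$, and put $\kappa_i=M_i/m$. SLMC selects block $i$ with probability $\phi_i$ and takes a Langevin step in it. By [1, Theorem 3], it reaches $\sqrt m\,W_{2,\mathbf A^{-1}}\le\epsilon$ with

$$\tilde O\Big(\frac{r^2}{\epsilon^2}\sum_{i=1}^p\frac{\kappa_i^2}{\phi_i}\Big) \tag{3}$$

queries. That theorem also allows a slowly varying preconditioner.

### 2.3 Review of Related Work

SLMC extends random coordinate Langevin Monte Carlo [2]. Underdamped and variance-reduced coordinate methods appear in [3, 4], with costs polynomial in $1/\epsilon$. The zigzag sampler also uses partial derivatives, and its known bounds involve the largest condition number [11].

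The strongest earlier guarantee we know in terms of directional constants is for the Gibbs sampler. Ascolani, Lavenant and Zanella [5] proved its entropy contraction, and Power [6, Theorem 2 and Proposition 10] treated nonuniform scans. These results give $\tilde O(r\sum_i\kappa_i)$ one-dimensional updates, or $\tilde O(d\bar\lambda)$ under (1). For minimization, accelerated coordinate descent replaces the sum of the coordinate condition numbers by the sum of their square roots [22].

With full gradients, Chen, Chewi, Rakhlin and Zhang [7] need $\tilde O(\kappa^{2/3}d^{1/3})$ evaluations. From a warm start, $\tilde O(\kappa^{1/2}d^{1/4})$ evaluations suffice [8, 9], and [9] obtains $\tilde O(\kappa^{6/7}d^{1/4})$ without one. For $\kappa=2$ and constant accuracy, $d^{o(1)}$ evaluations suffice [10]. Each evaluation counts as $d$ queries here. Average smoothness enters the full-gradient bounds of [12, 13], which are polynomial in $1/\epsilon$.

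Several of our tools have precedents.

- The contraction argument is a discrete version of Lu's estimate on the second time derivative of the squared Wasserstein distance [14]. Related arguments for randomized Hamiltonian Monte Carlo appear in [15, 16].
- Lemma 3 rests on the dynamic formulation of entropic transport [17, 18].
- Simulating a kinetic diffusion by rejection, with the resulting exponent $2/3$, comes from [7].
- Gradient differences on nested time scales are used in nested variance reduction [23].
- Frequency-dependent friction through auxiliary variables is familiar from molecular dynamics [24].

## 3 The Kinetic Subspace Langevin Algorithm

The algorithm runs in epochs. An epoch receives matrices $\mathbf A,\mathbf L$ satisfying (1), a point $X_0$, and a number $K>0$ that serves as a bound on $\mathsf{KL}(X_0|\pi)$.

Write $m^{-1}\mathbf A^{1/2}\mathbf L\mathbf A^{1/2}=\mathbf O\boldsymbol\Lambda\mathbf O^T$, with $\mathbf O$ orthogonal and $\boldsymbol\Lambda=\mathrm{diag}(\lambda_i)$. Within an epoch we work with

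$$U(x)=V(m^{-1/2}\mathbf A^{1/2}\mathbf Ox),\qquad\mathbf I\preceq\nabla^2U\preceq\boldsymbol\Lambda,$$

and we still call the target $\pi$. The Euclidean norm in these coordinates is $\sqrt m\|\cdot\|_{\mathbf A^{-1}}$ in the original ones.

Round each $\lambda_i$ up to a power of two, and set $J=1+\log_2\kappa$. For $0\le g<J$, let $\boldsymbol\Pi_g$ project onto the coordinates with $\lambda_i=2^g$, and let $d_g$ be its rank. Indices with $d_g=0$ are omitted.

### 3.1 A Reference Chain

Represent the position as a sum of $J$ vectors,

$$x=\mathbf Sq=q^0+\dots+q^{J-1},\qquad q\in\mathbb R^D,\quad D=Jd.$$

Let $\boldsymbol\Omega=\mathrm{diag}(2^j\mathbf I_d)_{0\le j<J}$, and let $\boldsymbol\Omega_0$ be $\boldsymbol\Omega$ with its block $j=0$ set to zero. Define

$$\widehat U(q)=U(\mathbf Sq)+\tfrac12\|q\|_{\boldsymbol\Omega_0}^2,\qquad\hat\pi\propto e^{-\widehat U}.$$

Under $\hat\pi$, the vectors $x\sim\pi$ and $q^j\sim N(0,2^{-j}\mathbf I)$, $j\ge1$, are independent. Cauchy–Schwarz gives $\|q^0\|^2\le2(\|\mathbf Sq\|^2+\|q\|^2_{\boldsymbol\Omega_0})$. Therefore

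$$\tfrac13\boldsymbol\Omega\preceq\nabla^2\widehat U\preceq\hat\kappa\mathbf I,\qquad\hat\kappa=(J+1)\kappa. \tag{4}$$

Fix a small universal constant $c_0$. Let $s$ be the largest power of two with $s\hat\kappa(D+K)\le c_0K$, and put

$$N=\frac8s,\qquad\gamma=\frac{c_0}J,\qquad\theta_g=\frac K{J^2d_g}.$$

Let $\boldsymbol\Theta$ act as $\sum_g\theta_g\boldsymbol\Pi_g$ on each of the $J$ components, so that $\mathrm{Tr}\,\boldsymbol\Theta\le K$. Set $\boldsymbol\Sigma=\boldsymbol\Omega+\boldsymbol\Theta$ and $\boldsymbol\alpha=(\mathbf I-\gamma s\boldsymbol\Omega)^{1/2}$.

Draw $P_0\sim N(0,\mathbf I_D)$ and $Q_0^j\sim N(0,2^{-j}\mathbf I)$ for $j\ge1$, independently of each other and of $X_0$. Choose $Q_0^0$ so that $\mathbf SQ_0=X_0$. The *reference chain* is

$$P_{n+1}=\boldsymbol\alpha P_n+\sqrt{\gamma s}\,\boldsymbol\Sigma^{1/2}\xi_n-s\nabla\widehat U(Q_n),\qquad Q_{n+1}=Q_n+sP_{n+1}, \tag{5}$$

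where the $\xi_n$ are independent standard Gaussians. We write $X_n=\mathbf SQ_n$. The epoch returns $X_{n_*}$, where $n_*\in\{1,\dots,N-1\}$ is independent and $\mathbb P(n_*=n)\propto N-n$.

Component $j$ has friction of order $\gamma2^j$, which removes energy from fast oscillations. The extra noise $\boldsymbol\Theta$ lets us use less precise gradient information when $K$ is large. It adds only a small fraction of $K$ to the relative entropy.

### 3.2 Gaussian Sampling from Linear Queries

Suppose that $b\in\mathbb R^{D'}$ is available only through linear queries $u\mapsto\langle b,u\rangle$, and that we know a bound $\bar R\in[\|b\|,\infty]$. Given an integer $\ell\ge1$, the following routine approximately samples $N(b,\mathbf I)$.

1. If $\bar R\le1$, set $R=\bar R$. Otherwise set $R=3\max_{i\le\ell}|\langle b,u_i\rangle|$, for independent standard Gaussians $u_i$.
2. If $R^2\ge D'$, read every coordinate of $b$ and return an exact sample.
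3. Otherwise put $t=1+\lfloor2\ell R^2\rfloor$ and $B=R\sqrt{2\ell/t}\le1$. Return $t^{-1/2}(Z_1+\dots+Z_t)$, where the $Z_i$ are drawn independently by rejection. A round of rejection draws $z\sim N(0,\mathbf I)$ and a uniform $\upsilon\in(0,1)$, and accepts $z$ if
$$\log\upsilon\le\mathrm{clip}_{[-B,B]}\big(\langle b,z\rangle/\sqrt t\big)-B.$$
When $\log\upsilon\le-2B$, the round accepts without making a query.

**Lemma 1.** *The output is within total variation distance $3\sqrt{D'}e^{-\ell/2}$ of $N(b,\mathbf I)$. The expected number of linear queries is at most a universal constant times*

$$\ell^2\big(\min\{1,\bar R\}+\min\{D',\|b\|^2\}\big).$$

### 3.3 Kinetic Subspace Langevin Monte Carlo

The dyadic intervals of $\{0,\dots,N-1\}$ form a binary tree with $\tau=1+\log_2N$ levels. An interval $I$ has *duration* $h=s|I|$ and an *anchor* $a(I)$, chosen as follows.

- A singleton $\{n\}$ has anchor $n$.
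- Any other interval that starts at $0$ has anchor $0$.
- Every remaining interval has an independent anchor, uniform on the preceding interval of the same length.

If $I$ has parent $I^+$, put

$$\Delta_I=\nabla U(X_{a(I)})-\nabla U(X_{a(I^+)}),\qquad\varrho_I=\|X_{a(I)}-X_{a(I^+)}\|_{\boldsymbol\Lambda}.$$

For the root, put $\Delta_I=\nabla U(X_0)$ and $\varrho_I=\infty$. The differences telescope: $\sum_{I\ni n}\Delta_I=\nabla U(X_n)$. Define

$$b_I=-\sqrt{\tau h/\gamma}\;\boldsymbol\Sigma^{-1/2}\mathbf S^T\Delta_I,$$

and let $b_{I,g}$ be its component in $(\mathrm{range}\,\boldsymbol\Pi_g)^J$. This vector is determined when $I$ begins. A linear query to it costs at most two directional derivatives along $\mathrm{range}\,\boldsymbol\Pi_g$.

For $\mathbf 0\preceq\mathbf H\preceq\boldsymbol\Lambda$, we have

$$\|\mathbf Hz\|^2_{\boldsymbol\Lambda^{-1}}\le z^T\mathbf Hz\le\|z\|^2_{\boldsymbol\Lambda}. \tag{6}$$

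Applying this to an averaged Hessian gives

$$\|b_{I,g}\|^2\le\chi_gh\|\Delta_I\|^2_{\boldsymbol\Lambda^{-1}}\le\chi_gh\varrho_I^2=:\bar R_{I,g}^2,\qquad\chi_g=\frac{\tau J2^g}{\gamma(1+\theta_g)}. \tag{7}$$

Computing $\bar R_{I,g}$ requires no queries.

An epoch of KSLMC starts and ends as in Section 3.1. Its step $n$ has two parts.

1. For each interval $I$ that begins at $n$, run the routine of Section 3.2 on every pair $(b_{I,g},\bar R_{I,g})$. Assemble the outputs into $G_I\in\mathbb R^D$. Draw independent standard Gaussians $(\eta_{I,t})_{t\in I}$ with average $\bar\eta_I$, and set
$$\zeta_{I,t}=|I|^{-1/2}G_I+\eta_{I,t}-\bar\eta_I.$$
2. Put $\zeta_n=\tau^{-1/2}\sum_{I\ni n}\zeta_{I,n}$, and update
$$P_{n+1}=\boldsymbol\alpha P_n-s\boldsymbol\Omega_0Q_n+\sqrt{\gamma s}\,\boldsymbol\Sigma^{1/2}\zeta_n,\qquad Q_{n+1}=Q_n+sP_{n+1}. \tag{8}$$

If each $G_I$ had exactly the conditional law $N(b_I,\mathbf I)$, then (8) would be the reference chain. We verify this in Appendix A.5.

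The full algorithm takes an initial point $X_{\rm in}$, a bound $K_0\ge1$, and an accuracy $\epsilon\in(0,1)$. Epoch $k$ uses matrices $\mathbf A_k,\mathbf L_k$ and the bound $K_k=(3/4)^kK_0$. We run epochs $k=0,\dots,E-1$, where $E$ is the first index with $K_E\le\epsilon^2/32$.

Finally, in the coordinates of the last epoch, we project the result onto the ball with center $X_{\rm in}$ and radius $\|\nabla U(X_{\rm in})\|+4d/\epsilon$. This costs $d$ queries. It limits the effect of rare simulation errors on the Wasserstein distance.

## 4 Theoretical Analysis of Kinetic Subspace Langevin Monte Carlo

### 4.1 Core Assumptions

**Assumption 1.** The potential $V$ is $C^2$. The positive definite matrices $\mathbf A_k,\mathbf L_k$ are deterministic and satisfy (1). The associated eigenvalues $\lambda^{(k)}=(\lambda^{(k)}_1,\dots,\lambda^{(k)}_d)$ are at most $\kappa_*$.

No relation between consecutive preconditioners is imposed, so Assumption 2 of [1] is not needed.

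**Assumption 2.** A number $K_0\ge\max\{1,\mathsf{KL}(X_{\rm in}|\pi)\}$ is known.

**Remark 1.** The constants of Section 2.2 give a matrix $\mathbf L$. Decompose $z=\sum_iz_i$ along the eigenblocks. For $\mathbf H=\nabla^2V(x)$,

$$\|z\|_{\mathbf H}^2\le\Big(\sum_i\|z_i\|_{\mathbf H}\Big)^2\le\sum_i\frac{M_i}{\phi_i}\|z_i\|^2_{\mathbf A^{-1}}.$$

Thus (1) holds with eigenvalues $\kappa_i/\phi_i$, each of multiplicity $r$. Many models provide $\mathbf L$ directly. For logistic regression with covariates $x_i$ and prior $N(0,\mathbf A)$, one can take $m=1$ and $\mathbf L=\mathbf A^{-1}+\frac14\sum_ix_ix_i^T$.

**Remark 2.** A Wasserstein bound on the initial law, as used in [1], is enough. In normalized coordinates, suppose $W_2(X,\pi)\le W$, and let $x_\star$ minimize $U$. The quadratic upper and lower bounds on $U$ give

$$\mathsf{KL}(N(x,\kappa^{-1}\mathbf I)|\pi)\le\tfrac\kappa2\|x-x_\star\|^2+\tfrac d2\log\kappa.$$

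Since $\mathbb E_\pi\|x-x_\star\|^2\le d$, the point $X_{\rm in}=X+\kappa^{-1/2}\xi$ satisfies Assumption 2 with $K_0=\kappa(W^2+2d)$.

### 4.2 Convergence of the Reference Chain

The reference chain reduces the entropy bound by a constant factor, despite the extra noise and the large friction on some components.

**Theorem 1.** *Let $c_0$ be sufficiently small. If $\mathsf{KL}(X_0|\pi)\le K$, then the reference chain satisfies $\mathsf{KL}(X_{n_*}|\pi)\le\frac34K$.*

The cost of simulating it depends on how much the gradient changes over a time $h$. Define

$$\mathsf d(h)=\sum_{i=1}^d\min\{1,h^2\lambda_i\}.$$

This measures how many directions can oscillate on that time scale.

**Proposition 1.** *In the setting of Theorem 1, let $h\le1$ be a duration in the tree. Let $\mathcal I_h$ consist of the intervals of duration $h$ other than the first two. With anchors independent of the chain,*

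$$h\sum_{I\in\mathcal I_h}\mathbb E\|\Delta_I\|^2_{\boldsymbol\Lambda^{-1}}\lesssim J^2\big(\mathsf d(h)+K\sqrt h\big).$$

The factor $\sqrt h$ is the gain from the auxiliary components. It says that, on average, little of the excess energy lies in fast oscillations.

### 4.3 Convergence of KSLMC

For $\lambda_1\ge\dots\ge\lambda_d\ge1$, define

$$\Phi(\lambda)=\max_{1\le i,j\le d}\ \min\big\{j\lambda_i,\ (i^2j\lambda_i\lambda_j)^{1/3}\big\}. \tag{9}$$

**Theorem 2.** *There are universal constants $C_0,C$ with the following property. Suppose Assumptions 1 and 2 hold. Run KSLMC with $\epsilon\in(0,1)$ and $\ell=\lceil C_0\log(2d\kappa_*K_0/\epsilon)\rceil$. Its output law $\mu$ satisfies*

$$\sqrt m\,W_{2,\mathbf A_{E-1}^{-1}}(\mu,\pi)\le\epsilon,\qquad\mathsf{TV}(\mu,\pi)\le\epsilon.$$

*The expected number of directional derivative queries is at most*

$$C\ell^{13}\max_{k<E}\Phi(\lambda^{(k)}).$$

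We have not optimized the power of $\ell$. The next proposition gives simpler forms of the bound.

**Proposition 2.** *We have*

$$\max_ii\lambda_i^{2/3}\le\Phi(\lambda)\le\min\Big\{d\bar\lambda^{2/3},\ \max_ii\lambda_i^{1/\sqrt2}\Big\}.$$

Since $i\lambda_i^{1/\sqrt2}\le\sum_j\lambda_j^{1/\sqrt2}$, this gives the bound in the abstract. By Remark 1, in the setting of [1] the complexity (3) is replaced by

$$\tilde O\Big(r\sum_{i=1}^p(\kappa_i/\phi_i)^{1/\sqrt2}\Big) \tag{10}$$

for any positive probability vector $\phi$. Taking $\phi_i\propto\sqrt{\kappa_i}$ in the bound $d\bar\lambda^{2/3}$ also gives $\tilde O\big(d^{1/3}r^{2/3}(\sum_i\sqrt{\kappa_i})^{4/3}\big)$.

### 4.4 Discussion

Compared with (3), the bound (10) lowers the exponents of $r$, $\kappa_i$ and $1/\phi_i$. It also removes the polynomial dependence on $\epsilon$.

Under (1), and up to logarithms, Theorem 2 improves the Gibbs bound $d\bar\lambda$ by a factor of at least $\bar\lambda^{1/3}$. It improves the bound of [7] by at least $d^{1/3}(\kappa/\bar\lambda)^{2/3}$. It is also at most the warm-start bound of [8, 9] whenever $\bar\lambda\le d^{3/2}$. This range includes every case in which that bound is below $d^2$ queries.

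Two examples show the effect of uneven smoothness.

*Example 1.* In the setting of Section 2.2, let $\kappa_1=p^2$ and $\kappa_i\le2$ for $i\ge2$. Take $\phi_1=1/2$ and let the other probabilities be equal. Remark 1 gives $\bar\lambda\le6p$. This example uses only the constants available in [1].

*Example 2.* Let (1) hold with $\lambda_i=(d/i)^{\sqrt2}$. Then $\Phi(\lambda)=d$ by Proposition 2. A sample costs the equivalent of polylogarithmically many gradients, although $\kappa=d^{\sqrt2}$.

| Method | Queries | Example 1 | Example 2 |
|---|---|---|---|
| SLMC [1], best $\phi$ | $r^2(\sum_i\kappa_i)^2/\epsilon^2$ | $d^2p^2/\epsilon^2$ | $d^{2.83}/\epsilon^2$ |
| Gibbs [5, 6] | $\min\{r\sum_i\kappa_i,\ d\bar\lambda\}$ | $dp$ | $d^{1.41}$ |
| Diffusion simulation [7] | $d^{4/3}\kappa^{2/3}$ | $d^{4/3}p^{4/3}$ | $d^{2.28}$ |
| Proximal kinetic samplers, warm start [8, 9] | $d^{5/4}\kappa^{1/2}$ | $d^{5/4}p$ | $d^{1.96}$ |
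| **KSLMC** | $\Phi(\lambda)$ | $dp^{2/3}$ | $d$ |

*Table 1. Upper bounds with logarithms omitted and exponents rounded. Each one-dimensional Gibbs update is charged one query. Example 2 uses $r=1$.*

In both examples, Theorem 2 is polynomially better even than a method using only $\sqrt\kappa$ full gradients. Preconditioning with $\mathbf L$ would not remove $\kappa$ from the full-gradient bounds, because the curvature along the first axis may vary throughout $[1,\kappa]$.

## 5 Discussion

We have shown that a sampler can both adapt to uneven smoothness and have sublinear dependence on conditioning, from a cold start and at high accuracy. The result has three limitations.

First, it concerns a new algorithm and counts only queries, the cost measure of [1]. As described, KSLMC uses arithmetic and memory polynomial in $d$, $\kappa_*$, $1/\epsilon$ and $\log K_0$. It does not share the small memory footprint of SLMC, and we have not tested it numerically.

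Second, turning block constants into a matrix bound costs the factors $1/\phi_i$. With many blocks and no better $\mathbf L$, the Gibbs bound $r\sum_i\kappa_i$ can be smaller than ours.

Third, we do not reach the exponent $1/2$ of accelerated coordinate descent, and we do not claim that $\Phi$ is optimal. Whether $\tilde O(\sum_i\sqrt{\lambda_i})$ queries suffice is left open.

## A Supplementary Proofs

### A.1 Proof of Lemma 1

The output is exact if $b=0$, so assume $b\ne0$ for the error bound. Step 1 gives $R<\|b\|$ with probability at most $\mathbb P(|N(0,1)|<1/3)^\ell\le e^{-\ell}$.

Condition on a value $R\ge\|b\|$. Step 2 is exact. In Step 3, put $c=b/\sqrt t$. Each $Z_i$ has density

$$\rho(z)\propto\exp\big(-\|z\|^2/2+\mathrm{clip}_{[-B,B]}\langle c,z\rangle\big),$$

which is at most $e^2$ times the standard Gaussian density. Since $B^2/\|c\|^2\ge2\ell$, (F3) gives

$$\mathsf{KL}(\rho|N(c,\mathbf I))\le\tfrac12\|c\|^2\rho\big(|\langle c,z\rangle|>B\big)\le e^2\|c\|^2e^{-\ell}.$$

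By tensorization and data processing, the output has relative entropy at most $e^2\|b\|^2e^{-\ell}\le e^2D'e^{-\ell}$ with respect to $N(b,\mathbf I)$. Pinsker's inequality proves the error bound.

A round accepts without a query with probability $e^{-2B}$. Thus each $Z_i$ needs at most $e^{2B}-1\le7B$ queries in expectation. Step 3 therefore costs at most $7tB\lesssim\ell(R+R^2)$.

If $\bar R\le1$, the total cost is $\lesssim\ell\bar R$. Otherwise it is $\lesssim\ell+\ell\,\mathbb E\min\{D',R^2\}$, and $\mathbb ER^2\le9\ell\|b\|^2$. ∎

### A.2 Proof of Theorem 1

In this subsection, unspecified constants do not depend on $c_0$. Define

$$\nu=\hat\pi\otimes N(0,\mathbf I_D),\qquad\mathcal H(Q,P)=\mathsf{KL}((Q,P)|\nu),\qquad\mathcal E(q,p)=\widehat U(q)-\min\widehat U+\tfrac12\|p\|^2.$$

Write $\mathcal H_n=\mathcal H(Q_n,P_n)$ and $\bar K=1.01K$. Let $\mathcal D_{n,j}$ be the expected relative entropy, with respect to $N(0,\mathbf I_d)$, of the law of $P_n^j$ given $Q_n$ and the other components of $P_n$. The chain rule and (F1) give

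$$\|\mathbb E[P_n^j|Q_n]\|_{L^2}^2\le2\mathcal D_{n,j}\le2\mathcal H_n. \tag{11}$$

**Lemma 2.** *Throughout the epoch, $\mathcal H_n\le\bar K$, $\mathcal H(Q_n,P_{n+1})\le\bar K$ and $\mathbb E\mathcal E(Q_n,P_n)\lesssim D+K$. Moreover, for every $j$,*

$$\gamma2^js\sum_{n=0}^N\mathcal D_{n,j}\le\bar K. \tag{12}$$

*Proof.* In law, a step of (5) consists of three operations.

The first replaces $P$ by $\boldsymbol\alpha P+(\gamma s\boldsymbol\Omega)^{1/2}\xi$. Update component $j$ first. By (F3), applied conditionally, this lowers $\mathcal H$ by at least $\gamma s2^j\mathcal D_{n,j}$. The updates of the other components preserve $\nu$, so they do not raise $\mathcal H$.

The second adds independent $N(0,\gamma s\boldsymbol\Theta)$ noise to $P$. This does not lower the differential entropy, and it raises $\mathbb E\mathcal E$ by at most $\gamma sK/2$.

The third is the volume-preserving map $p'=p-s\nabla\widehat U(q)$, $q'=q+sp'$. By (4),

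$$\mathcal E(q',p')-\mathcal E(q,p)\le\tfrac12\hat\kappa s^2\|p'\|^2-\tfrac12s^2\|\nabla\widehat U(q)\|^2\le\hat\kappa s^2\mathcal E(q',p').$$

All second moments are finite, so each $\mathcal H_n$ is finite. Using (2), we obtain

$$\mathcal H_{n+1}\le\mathcal H_n-\gamma s2^j\mathcal D_{n,j}+\tfrac12\gamma sK+\hat\kappa s^2(2\mathcal H_{n+1}+3D).$$

We have $\mathcal H_0\le K$, $Ns=8$ and $s\hat\kappa(D+K)\le c_0K$. Summing first gives $\max_n\mathcal H_n\le(1+Cc_0)K$, and then

$$\mathcal H_N+\gamma2^js\sum_{n<N}\mathcal D_{n,j}\le(1+Cc_0)K.$$

This proves (12) for small $c_0$, because $\gamma2^js\mathcal D_{N,j}\le\mathcal H_N$. The energy bound follows from (2).

Finally, volume preservation, convexity and $\|\nabla\widehat U\|^2\le2\hat\kappa\mathcal E$ give

$$\begin{aligned}\mathcal H(Q_n,P_{n+1})-\mathcal H_{n+1}&=\mathbb E[\widehat U(Q_n)-\widehat U(Q_{n+1})]\\&\le s\,\mathbb E\big[\|\nabla\widehat U(Q_n)\|\,\|P_{n+1}\|\big]\lesssim c_0K.\qquad∎\end{aligned}$$

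**Lemma 3.** *Suppose $\mathcal H(Q,P)<\infty$. Let $Y\sim\hat\pi$ be the image of $Q$ under the Brenier map, and let $Z=Q\pm sP$. Then*

$$\begin{aligned}\tfrac12W_2^2(Z,\hat\pi)\le{}&\tfrac12W_2^2(Q,\hat\pi)\pm s\,\mathbb E\langle P,Q-Y\rangle\\&+s^2\Big[\mathcal H(Q,P)-\mathsf{KL}(Q|\hat\pi)+\tfrac12\big(\mathrm{ent}(Z)-\mathrm{ent}(Y)\big)\Big].\end{aligned}$$

*Proof.* Define

$$k_f=\mathbb E\,\mathsf{KL}\big(\mathrm{Law}(Y|Z)\,\big|\,N(Z,s^2\mathbf I)\big),\qquad k_b=\mathbb E\,\mathsf{KL}\big(\mathrm{Law}(Z|Y)\,\big|\,N(Y,s^2\mathbf I)\big).$$

Since $Y$ is a function of $Q$, we have $\mathrm{ent}(Z|Y)\ge\mathrm{ent}(P|Q)+D\log s$. Therefore

$$k_b\le\frac{\mathbb E\|Z-Y\|^2}{2s^2}-\frac{\mathbb E\|P\|^2}2+\mathcal H(Q,P)-\mathsf{KL}(Q|\hat\pi),\qquad k_f=k_b+\mathrm{ent}(Z)-\mathrm{ent}(Y).$$

After expanding $\|Z-Y\|^2$, it suffices to prove $W_2^2(Z,Y)\le s^2(k_f+k_b)$. By scaling both vectors, we may take $s=1$.

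Let $Z_t=(1-t)Z+tY+\sqrt{t(1-t)}\,\xi$, and set

$$f_t=\mathbb E\Big[\frac{Y-Z_t}{1-t}\,\Big|\,Z_t\Big],\qquad g_t=\mathbb E\Big[\frac{Z_t-Z}t\,\Big|\,Z_t\Big].$$

Apply (F4) conditionally on $Z$, and then use Jensen's inequality. This gives $k_f\ge\frac12\int_0^1\|f_t\|_{L^2}^2dt$. By symmetry, $k_b\ge\frac12\int_0^1\|g_t\|_{L^2}^2dt$.

Differentiating $Z_t$ shows that $\mathbb E[\partial_tZ_t|Z_t]=(f_t+g_t)/2$. This is therefore a velocity field for the laws of $Z_t$. Now (F5) yields $W_2^2(Z,Y)\le k_f+k_b$. ∎

*Proof of Theorem 1.* Let $Y_n\sim\hat\pi$ be the Brenier image of $Q_n$. Set

$$\psi_n=\tfrac12W_2^2(Q_n,\hat\pi),\qquad F_n=\mathsf{KL}(Q_n|\hat\pi),\qquad e_n=\mathrm{ent}(Q_n)-\mathrm{ent}(Y_n).$$

Then $\mathbb E[\widehat U(Q_n)-\widehat U(Y_n)]=F_n+e_n$. In particular, $|e_n|\lesssim D+K$ by Lemma 2 and (2). For a sequence $a_n$, write $\partial^2a_n=a_{n+1}-2a_n+a_{n-1}$.

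For $1\le n<N$, apply Lemma 3 to $Q_{n+1}=Q_n+sP_{n+1}$ and to $Q_{n-1}=Q_n-sP_n$. Adding the results and using Lemma 2 gives

$$\partial^2\psi_n\le s\,\mathbb E\langle P_{n+1}-P_n,Q_n-Y_n\rangle+s^2\big[2\bar K-2F_n+\tfrac12(e_{n+1}+e_{n-1})\big].$$

The noise $\xi_n$ contributes nothing to the inner product. For the force, (4) gives

$$\mathbb E\langle\nabla\widehat U(Q_n),Q_n-Y_n\rangle\ge F_n+e_n+\tfrac16\mathbb E\|Q_n-Y_n\|^2_{\boldsymbol\Omega}.$$

For the friction, we have $\mathbf 0\preceq\mathbf I-\boldsymbol\alpha\preceq\gamma s\boldsymbol\Omega$, and both matrices are diagonal. Conditioning on $Q_n$ and using Young's inequality and (11) gives

$$\big|\mathbb E\langle(\mathbf I-\boldsymbol\alpha)P_n,Q_n-Y_n\rangle\big|\le\tfrac s6\mathbb E\|Q_n-Y_n\|^2_{\boldsymbol\Omega}+3s\gamma^2\sum_j2^j\mathcal D_{n,j}.$$

Combining these bounds,

$$\partial^2\psi_n\le s^2\Big[2\bar K-3F_n+\tfrac12\partial^2e_n+3\gamma^2\sum_j2^j\mathcal D_{n,j}\Big]. \tag{13}$$

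We multiply (13) by $N-n$ and sum, using

$$\sum_{n=1}^{N-1}(N-n)\,\partial^2a_n=a_N-a_0-N(a_1-a_0).$$

We have $\psi_N\ge0$, and $\psi_0\le3K$ by (F1) and (4). Since $P_0$ and $\xi_0$ are centered and independent of $Q_0$,

$$\psi_1-\psi_0\le-s^2\mathbb E\langle\nabla\widehat U(Q_0),Q_0-Y_0\rangle+\tfrac12s^2\mathbb E\|P_1\|^2\le Cs^2(D+K).$$

The terms involving $\psi_1-\psi_0$ and $e_n$ thus contribute at most $Cs(D+K)\le Cc_0K$. By (12), the friction terms contribute at most $24\gamma J\bar K=24c_0\bar K$.

Let $\omega=s^2N(N-1)/2$, which is at least $31$ for small $c_0$. We have shown that

$$3\omega\,\mathbb EF_{n_*}\le2\omega\bar K+3K+Cc_0K.$$

Hence $\mathbb EF_{n_*}\le(0.71+Cc_0)K\le\frac34K$ for small $c_0$. Convexity of $\mathsf{KL}$ and data processing finish the proof. ∎

### A.3 Proof of Proposition 1

From now on $c_0$ is fixed. Write $\mathcal M=\mathsf d(h)+K\sqrt h$ and $v_n=\mathbf SP_n$, so that $X_n-X_{n-1}=sv_n$. Coupling $P_n$ with a standard Gaussian by (F1) gives

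$$\mathbb E\|v_n\|^2_{\mathbf C}\le2J\big(\mathrm{Tr}\,\mathbf C+2\bar K\|\mathbf C\|_{\rm op}\big)\qquad(\mathbf C\succeq\mathbf 0). \tag{14}$$

The anchors of $I$ and $I^+$ lie in the window formed by $I^+$ and its predecessor, if there is one. This window has duration at most $4h$. Thus every interval other than the root satisfies

$$\mathbb E\varrho_I^2\lesssim Jh^2(\mathrm{Tr}\,\boldsymbol\Lambda+\kappa K). \tag{15}$$

If $h<1/\kappa$, then $h^2\,\mathrm{Tr}\,\boldsymbol\Lambda=\mathsf d(h)$ and $h^2\kappa\le\sqrt h$. There are $8/h$ intervals of duration $h$, so (7) and (15) prove the claim. It remains to treat $h=2^{-i}$ with $0\le i<J$.

**Step 1: a proximal decomposition.** For $x\in\mathbb R^d$, let $\hat x$ solve $\hat x+h^2\nabla U(\hat x)=x$. Define

$$w(x)=x-\hat x=h^2\nabla U(\hat x),\qquad\sigma(x)=\langle\nabla U(x),w(x)\rangle.$$

The map $w$ is $C^1$, with symmetric Jacobian

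$$\mathbf B(x)=\mathbf I-(\mathbf I+h^2\nabla^2U(\hat x))^{-1},\qquad\mathbf 0\preceq\mathbf B(x)\preceq\bar{\mathbf B}:=\mathbf I-(\mathbf I+h^2\boldsymbol\Lambda)^{-1}.$$

Note that $\bar{\mathbf B}\preceq\mathbf I$, $\bar{\mathbf B}\preceq h^2\boldsymbol\Lambda$ and $\mathrm{Tr}\,\bar{\mathbf B}\le\mathsf d(h)$. By (6),

$$\sigma(x)\ge\|\nabla U(x)-\nabla U(\hat x)\|^2_{\boldsymbol\Lambda^{-1}}+h^{-2}\|w(x)\|^2. \tag{16}$$

Convexity gives $U(x)-U(\hat x)\ge h^{-2}\|w(x)\|^2$. Changing variables from $x$ to $\hat x$ gives

$$\mathbb E_\pi e^{U(x)-U(\hat x)}\le\det(\mathbf I+h^2\boldsymbol\Lambda)\le e^{J\mathsf d(h)}.$$

With $w_n=w(X_n)$, (F2) therefore implies

$$\|w_n\|_{L^2}^2\le h^2\big(\bar K+J\mathsf d(h)\big). \tag{17}$$

Write $w_n-w_{n-1}=s\mathbf B_nv_n$, where $\mathbf B_n$ is the average of $\mathbf B$ on the segment from $X_{n-1}$ to $X_n$. We will bound

$$\mathcal R=s\sum_{n=0}^{N-1}\mathbb E\sigma(X_n),\qquad\mathcal A_j=s\sum_{n=1}^N\mathbb E\langle P_n^j,\mathbf B_nv_n\rangle.$$

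**Step 2: components with large friction.** Fix $n\ge1$ and $j$. By (F1), applied conditionally, there is a standard Gaussian $Z$ with $\|P_n^j-Z\|_{L^2}^2\le2\mathcal D_{n,j}$ that is independent of $Q_n$ and the other components of $P_n$. Put

$$f(v)=\frac{w(X_n)-w(X_n-sv)}s,\qquad v'=v_n-P_n^j+Z.$$

Then $f(v_n)=\mathbf B_nv_n$, $f(0)=0$ and $\mathbf 0\preceq\nabla f\preceq\bar{\mathbf B}\preceq\mathbf I$. Gaussian integration by parts gives $\mathbb E\langle Z,f(v')\rangle\le\mathsf d(h)$. Also,

$$\begin{aligned}\langle P_n^j,f(v_n)\rangle-\langle Z,f(v')\rangle&=\langle P_n^j-Z,f(v_n)\rangle+\langle Z,f(v_n)-f(v')\rangle\\&\le\|P_n^j-Z\|\big(\|v_n\|_{\bar{\mathbf B}}+\|Z\|_{\bar{\mathbf B}}\big).\end{aligned}$$

Using (14),

$$\mathbb E\langle P_n^j,\mathbf B_nv_n\rangle\le\mathsf d(h)+C\sqrt{J\,\mathcal D_{n,j}\,(\mathsf d(h)+K)}.$$

For $j\ge i$, (12) gives $s\sum_n\mathcal D_{n,j}\lesssim JKh$. Summing over $n$ with Cauchy–Schwarz, we obtain

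$$\mathcal A_j\le8\mathsf d(h)+CJ\sqrt{Kh(\mathsf d(h)+K)}\le C'J\mathcal M\qquad(j\ge i). \tag{18}$$

**Step 3: components with small friction.** Sum the identity

$$\langle P_{n+1}^j,w_{n+1}\rangle-\langle P_n^j,w_n\rangle=\langle P_{n+1}^j-P_n^j,w_n\rangle+s\langle P_{n+1}^j,\mathbf B_{n+1}v_{n+1}\rangle$$

over $n<N$, and take expectations. The terms involving $P_0$ at the boundary and the fresh noise vanish by independence. With $\alpha_j=(1-\gamma s2^j)^{1/2}$, the update (5) gives

$$\mathcal A_j-\mathcal R=\mathbb E\langle P_N^j,w_N\rangle+s\sum_{n<N}\mathbb E\langle u_n,w_n\rangle,$$

where

$$u_n=\mathbb E\Big[\mathbf 1_{j\ge1}2^jQ_n^j+\frac{1-\alpha_j}sP_n^j\ \Big|\ X_n\Big].$$

For $j\ge1$, the vector $q^j$ is $N(0,2^{-j}\mathbf I)$ and independent of $x$ under $\hat\pi$. The chain rule and (F1) thus give $\|\mathbb E[Q_n^j|X_n]\|_{L^2}^2\le2^{1-j}\bar K$. Combining this with $1-\alpha_j\le\gamma s2^j$, (11) and (12),

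$$s\sum_{n<N}\|u_n\|_{L^2}^2\lesssim2^jK\le K/h\qquad(j\le i).$$

By (16), $s\sum_{n<N}\|w_n\|_{L^2}^2\le h^2\mathcal R$. By (11) and (17),

$$|\mathbb E\langle P_N^j,w_N\rangle|\lesssim h\sqrt{K(K+J\mathsf d(h))}\lesssim J\mathcal M.$$

It follows that

$$|\mathcal A_j-\mathcal R|\le C\sqrt{Kh\mathcal R}+CJ\mathcal M\le\tfrac12\mathcal R+C'J\mathcal M\qquad(j\le i). \tag{19}$$

At $j=i$, both (18) and (19) apply, and they give $\mathcal R\lesssim J\mathcal M$. The same two inequalities then bound every $\mathcal A_j$ above by $CJ\mathcal M$. Since $v_n=\sum_jP_n^j$,

$$\mathcal R+s\sum_{n=1}^N\mathbb E\langle v_n,\mathbf B_nv_n\rangle\lesssim J^2\mathcal M. \tag{20}$$

**Step 4: gradient increments.** Let $n\le n'$ with $(n'-n)s\le4h$. Decompose

$$\nabla U(x)=\big(\nabla U(x)-\nabla U(\hat x)\big)+h^{-2}w(x).$$

Since $\mathbf B_t\preceq h^2\boldsymbol\Lambda$, (6) gives $\|\mathbf B_tv_t\|^2_{\boldsymbol\Lambda^{-1}}\le h^2\langle v_t,\mathbf B_tv_t\rangle$. Together with (16) and Cauchy–Schwarz, this yields

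$$\|\nabla U(X_{n'})-\nabla U(X_n)\|^2_{\boldsymbol\Lambda^{-1}}\le3\sigma(X_n)+3\sigma(X_{n'})+\frac{12s}h\sum_{t=n+1}^{n'}\langle v_t,\mathbf B_tv_t\rangle.$$

Apply this to the anchors of $I$ and $I^+$, for $I\in\mathcal I_h$. Here $h\ge1/\kappa>s$, so the anchors are uniform on intervals of durations $h$ and $2h$. They are also independent of the chain. Each time index belongs to at most four of the windows. Multiplying by $h$, taking expectations and summing over $I$ therefore gives at most a constant times the left side of (20). ∎

### A.4 Proof of Proposition 2

Taking $j=i$ in (9) gives the lower bound. Since $i\lambda_i\le d\bar\lambda$ for every $i$, we have $i^2j\lambda_i\lambda_j\le d(d\bar\lambda)^2$. Hence $\Phi\le d\bar\lambda^{2/3}$.

Let $c=1/\sqrt2$ and $T=\max_ii\lambda_i^c$. If $\lambda_i\le\lambda_j^c$, then $j\lambda_i\le T$. Otherwise, since $1-2c<0$,

$$i^2j\lambda_i\lambda_j\le T^3\lambda_i^{1-2c}\lambda_j^{1-c}\le T^3\lambda_j^{1-2c^2}=T^3.\qquad∎$$

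### A.5 Proof of Theorem 2

**Step 1: the ideal algorithm.** Replace each output of the Gaussian routine by an exact sample from $N(b_{I,g},\mathbf I)$. Conditionally on the anchors and on everything generated earlier, the vectors

$$\xi_{I,t}=\zeta_{I,t}-|I|^{-1/2}b_I,\qquad t\in I,$$

are independent standard Gaussians. Indeed, they combine a Gaussian average with an independent centered Gaussian array. Consequently all the $\xi_{I,t}$ are jointly independent, and they are independent of $(Q_0,P_0)$ and the anchors.

The vectors $\xi_n=\tau^{-1/2}\sum_{I\ni n}\xi_{I,n}$ are therefore independent standard Gaussians. By telescoping,

$$\zeta_n=\xi_n-\sqrt{s/\gamma}\;\boldsymbol\Sigma^{-1/2}\mathbf S^T\nabla U(X_n).$$

Thus (8) coincides with (5), and the trajectory is independent of the anchors.

Relative entropy is invariant under the coordinate changes between epochs. Theorem 1 shows inductively that the input to epoch $k$ has relative entropy at most $K_k$. Before the final projection, the ideal output $X^\circ$ satisfies $\mathsf{KL}(X^\circ|\pi)\le\epsilon^2/32$.

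**Step 2: cost on the ideal inputs.** Fix an epoch. Rounding the eigenvalues at most doubles $\Phi$, so we work with the rounded values. Since $K>\epsilon^2/32$, we have $J,\tau\lesssim\ell$. The definition in (7) then gives

$$\chi_g\lesssim\ell^32^g,\qquad\chi_gK\lesssim\ell^52^gd_g. \tag{21}$$

Proposition 2 gives $d_g2^{2g/3}\le\Phi$ and $\lambda_i\le(\Phi/i)^{3/2}$. In particular,

$$\kappa\,\mathrm{Tr}\,\boldsymbol\Lambda\le3\Phi^3. \tag{22}$$

Fix $g$ and a duration $h$. By Lemma 1, any single call costs $\lesssim\ell^2Jd_g\lesssim\ell^3\Phi$. This covers the boundedly many intervals with $h>1$, and the first two intervals of every other level. It remains to sum the two terms of Lemma 1 over $\mathcal I_h$.

For the first term, use $\min\{1,\bar R\}\le\bar R^{2/3}$ and Jensen's inequality. By (15), (21), (22) and $2^gd_g\le\mathrm{Tr}\,\boldsymbol\Lambda$,

$$\sum_{I\in\mathcal I_h}\mathbb E\min\{1,\bar R_{I,g}\}\lesssim\frac1h\big(\chi_gJh^3(\mathrm{Tr}\,\boldsymbol\Lambda+\kappa K)\big)^{1/3}\lesssim\ell^2\Phi.$$

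For the second term, (7), (21) and Proposition 1 give

$$\sum_{I\in\mathcal I_h}\mathbb E\min\{Jd_g,\|b_{I,g}\|^2\}\lesssim\ell^7\Big(\min\Big\{\frac{d_g}h,\,2^g\mathsf d(h)\Big\}+d_g\min\Big\{\frac1h,\,2^g\sqrt h\Big\}\Big).$$

The second summand is at most $d_g2^{2g/3}\le\Phi$. For the first summand,

$$\begin{aligned}\min\Big\{\frac{d_g}h,\,2^g\mathsf d(h)\Big\}&\le\sum_{g'}\min\Big\{\frac{d_g}h,\ d_{g'}2^g,\ d_{g'}2^{g+g'}h^2\Big\}\\&\le\sum_{g'}\min\big\{d_{g'}2^g,\ (d_g^2d_{g'}2^{g+g'})^{1/3}\big\}\le J\Phi.\end{aligned}$$

The last inequality is (9), with $i\ge d_g$ and $j\ge d_{g'}$ the largest indices such that $\lambda_i=2^g$ and $\lambda_j=2^{g'}$.

Including the factor $\ell^2$ from Lemma 1, each pair $(g,h)$ costs $\lesssim\ell^{10}\Phi$. There are at most $J\tau\lesssim\ell^2$ pairs per epoch, and $E\lesssim\ell$ epochs. The total is $\lesssim\ell^{13}\max_k\Phi(\lambda^{(k)})$. The final projection adds $d\le\Phi$ queries.

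**Step 3: coupling with the actual algorithm.** The total number $\mathcal N$ of calls to the Gaussian routine is deterministic. Both $\mathcal N$ and the largest dimension $D_*$ of a call are bounded by a fixed polynomial in $2d\kappa_*K_0/\epsilon$.

Run the actual and ideal algorithms from the same $X_{\rm in}$, with the same auxiliary randomness. Couple the outputs of their calls maximally until the first disagreement. By Lemma 1, conditionally on $X_{\rm in}$, a disagreement occurs with probability at most

$$\delta=3\mathcal N\sqrt{D_*}\,e^{-\ell/2}.$$

Taking $C_0$ large makes $\delta\ell^2$ smaller than any prescribed inverse polynomial in $2d\kappa_*K_0/\epsilon$.

A call with no earlier disagreement receives the ideal input, so Step 2 bounds the expected cost of all such calls. Every call has conditional expected cost $\lesssim\ell^2D_*$. The remaining calls therefore contribute $\lesssim\delta\mathcal N\ell^2D_*\le1$. This proves the query bound.

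**Step 4: accuracy.** Work in the coordinates of the last epoch, and let $x_\star$ minimize $U$. By (F1) and Pinsker's inequality, there is $Y\sim\pi$ with

$$\|X^\circ-Y\|_{L^2}\le\epsilon/4,\qquad\mathsf{TV}(X^\circ,\pi)\le\epsilon/8.$$

Put $R_0=4d/\epsilon$ and $R_1=\|\nabla U(X_{\rm in})\|+R_0$. Let $\mathrm{pr}$ be the final projection. By strong convexity, its ball contains the ball of radius $R_0$ about $x_\star$.

Integration by parts, with $\langle\nabla U(y),y-x_\star\rangle\ge\|y-x_\star\|^2$, gives $\mathbb E\|Y-x_\star\|^2\le d$ and $\mathbb E\|Y-x_\star\|^4\le d(d+2)$. Since $(t-R_0)_+\le t^2/(4R_0)$,

$$\|\mathrm{pr}(Y)-Y\|_{L^2}\le\epsilon/8,\qquad\mathbb P(\|Y-x_\star\|>R_0)\le\epsilon/16.$$

The actual output equals $\mathrm{pr}(X^\circ)$ unless the coupling fails. In all cases it is within $2R_1$ of that point. The projection is $1$-Lipschitz, and the failure bound $\delta$ holds conditionally on $X_{\rm in}$. Therefore

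$$W_2(\mu,\pi)\le2\sqrt{\delta\,\mathbb ER_1^2}+\frac\epsilon4+\frac\epsilon8.$$

By (2) and smoothness, $\mathbb ER_1^2\lesssim\kappa_*(K_0+d)+d^2/\epsilon^2$. The right side is thus at most $\epsilon$ when $C_0$ is large. In the original coordinates, this is the stated Wasserstein bound.

Finally, $\mathbb P(\mathrm{pr}(X^\circ)\ne X^\circ)\le\epsilon/8+\epsilon/16$. Hence

$$\mathsf{TV}(\mu,\pi)\le\delta+\frac{3\epsilon}{16}+\frac\epsilon8\le\epsilon.\qquad∎$$
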